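# What a Mixture of Learning Rates Is Worth: Regret of Mirror Descent with a Maximum of Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned optimiser is limited by the family from which it is chosen. Meta Mirror Descent enlarges the family of per-parameter learning rates by taking the mirror map to be a maximum of $N$ diagonal quadratics. We ask how much regret this can save. For a fixed initialisation, the usual regret bound registers no saving at all. The true worst-case regret behaves differently: in dimension $d$ and over $T$ rounds, the largest improvement on the best full-matrix preconditioner is $\sqrt{\min\{N,d,T\}}$, up to one logarithmic factor. Attaining this requires an initialisation away from the origin. From the origin, the largest improvement with unlimited $N$ is $\min\{\sqrt T,(1+d/T)^{1/4}\}$, up to absolute constants, and the improvement is bounded unless both $N$ and $d$ far exceed $T$.

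## 1 Introduction

Gradient methods can be accelerated by adapting their geometry to the problems they will solve. The simplest adaptation is a fixed preconditioner, such as the vector of learning rates fitted by Meta-SGD (Li et al., 2017). General mirror descent can be polynomially better in the dimension, but a general mirror map is hard to represent and to learn.

Meta Mirror Descent (MetaMD; Gao et al., 2022) proposes a family between these extremes. Its mirror map is a maximum of $N$ diagonal quadratics, fitted by minimising a regret bound. Gao et al. motivate $N>1$ by expressivity, and observe that several matrices become active during training. This leaves a natural question: *how much better can $N$ matrices be than one?*

In this work, we answer the question for worst-case regret. The regret bound cannot answer it, because strong convexity must hold on each piece separately. A step of finite length, however, can cross many pieces, and the kinks between them supply curvature that the bound ignores. We therefore compare the actual regrets of the algorithms, over all symmetric convex problem classes.

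The answer depends on the initialisation. Far from the origin, nearly equal matrices can simulate linear constraints, and $N$ matrices are worth a factor of about $\sqrt N$. At the origin, they are worth only a constant once the horizon reaches $\min\{N,d\}$. For shorter horizons a polynomial advantage returns, with sharp exponent $1/4$ in $d/T$.

## 2 Related work

The closest work is by Levy and Duchi (2019), later extended with Cheng. They show that fixed preconditioners can lose a factor $\sqrt{d/\log d}$ to unrestricted mirror descent. They also show that diagonal preconditioners are optimal on quadratically convex sets, under conditions on the gradient norm. We use their model of unprojected updates, and our hard sequences for preconditioners follow the idea of their lower bound.

At the other extreme, unrestricted mirror descent is nearly minimax optimal (Srebro et al., 2011). Gatmiry et al. (2024) construct optimal regularisers as maxima of exponentially many quadratics with cubic corrections. We know of no earlier result that determines the gain as a function of the number of pieces. Gupta et al. (2026) obtain polynomial gains from block norms over Euclidean and entropic geometry. Johnson et al. (2025) study the change of regime at $d\approx T$ on $\ell_p$ balls. Changes of variables have been used to imitate mirror descent (Amid and Warmuth, 2020) and to simplify decision sets (Rahmanian et al., 2016).

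Several of our tools are borrowed. Rounding at the analytic centre is due to Sonnevend (1986), and the $\sqrt d$ part of Theorem 4.2 is the familiar bound from John's theorem. The collapse at the origin for $T\ge d$ is analogous to Maurey's (1974) factorisation theorem combined with Tomczak-Jaegermann's (1979) reduction to few vectors. Appendix C.2 draws on barrier arguments (Batson et al., 2012; Foster et al., 2016). The regulariser in Section 5.1 is a piecewise quadratic relative of the hyperbolic entropy (Ghai et al., 2020).

## 3 Mirror Descent

Absorbing the step size into the matrices, a MetaMD mirror map is
$$\phi(\theta)=\max_{j\le N}q_j(\theta),\qquad q_j(\theta)=\tfrac12\theta^\top A_j\theta,$$
where each $A_j$ is diagonal and positive definite. An *optimiser* consists of $\phi$, an initialisation $\theta_1$, and a subgradient $w\in\partial\phi(\theta_1)$. Put
$$\Phi(v)=B_\phi(\theta_1+v\,\|\,\theta_1)=\phi(\theta_1+v)-\phi(\theta_1)-\langle w,v\rangle,\qquad \Psi=\Phi^*.$$
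Since $\Phi$ is strongly convex, $\nabla\Psi$ is Lipschitz. Also $\Psi(0)=0$ and $\nabla\Psi(0)=0$.

Write $z_t$ for the negative gradient in round $t$, and $y_t=z_1+\dots+z_t$. The mirror step $\theta_{t+1}=\arg\min_\theta\{B_\phi(\theta\|\theta_t)-\langle z_t,\theta\rangle\}$, using the subgradient $w+y_{t-1}$ at $\theta_t$, gives
$$v_t:=\theta_t-\theta_1=\nabla\Psi(y_{t-1}).\tag{1}$$
We study this exact step. The closed-form update of Gao et al. freezes the active matrix during a step. It agrees with (1) when the same matrix is uniquely active at both ends, and can differ otherwise.

We use the following standard guarantee (Orabona, 2019, Chapter 7).

**Theorem 3.1 (known).** *Let $\Omega$ be continuous and $\lambda$-strongly convex for a norm $\|\cdot\|$ on a closed convex set $X$. Let $x_t$ maximise $\langle y_{t-1},x\rangle-\Omega(x)/\eta$ over $X$. For all $u\in X$,*
$$\sum_{t=1}^T\langle z_t,u-x_t\rangle\le\frac{\Omega(u)-\min_X\Omega}{\eta}+\frac{\eta}{2\lambda}\sum_{t=1}^T\|z_t\|_*^2 .$$

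With $X=\mathbb R^d$ and $\Omega=B_\phi(\cdot\|\theta_1)$, this is the bound that MetaMD minimises.

## 4 The Value of a Mixture

### 4.1 Comparison framework

A *problem class* is a pair of compact convex sets $\Theta,G\subset\mathbb R^d$, both symmetric about $0$. Gradients lie in $G$, and the displacement $\theta_*-\theta_1$ of the comparator lies in $\Theta$. Moving $\theta_1$ is thus equivalent to keeping the problem fixed and moving the centre of $\phi$.

Let $h(y)=\max_{u\in\Theta}\langle u,y\rangle$, and assume that $h$ does not vanish identically on $G$. Among convex losses the linear ones are the worst, so the worst-case regret is
$$R=\max_{z_1,\dots,z_T\in G}\Big[h(y_T)-\sum_{t=1}^T\langle z_t,v_t\rangle\Big].\tag{2}$$

Preconditioned gradient descent has $v_t=Py_{t-1}$. Let $R_{\rm lin}$ be the infimum of its regret over positive definite $P$. Let $R_{\rm diag}\ge R_{\rm lin}$ be the infimum over diagonal $P$, which is the case $N=1$. Define the *gain*
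$$\Gamma(N,d,T)=\sup\frac{R_{\rm lin}}{R},$$
over problem classes in $\mathbb R^d$ and optimisers with at most $N$ matrices. Define $\Gamma_0$ in the same way with $\theta_1=0$. One-dimensional classes show that $\Gamma\ge\Gamma_0\ge1$. Below, $c$ and $C$ are positive absolute constants.

### 4.2 The meta-objective

For a fixed initialisation, the regret bound never rewards a second matrix.

**Proposition 4.1.** *Suppose that $\phi$ is $\lambda$-strongly convex for some norm. Then there is one diagonal quadratic $q$, $\lambda$-strongly convex for that norm, with $B_q(\cdot\|\theta_1)\le B_\phi(\cdot\|\theta_1)$.*

### 4.3 Arbitrary initialisation

The regret itself can improve considerably.

**Theorem 4.2.** *For all $N,d,T\ge1$, with $n=\min\{N,d,T\}$,*
$$\frac{c\sqrt n}{\log(2n)}\le\Gamma(N,d,T)\le144\sqrt n .$$
*The upper bound also holds when the $A_j$ are arbitrary positive definite matrices.*

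A fixed number of matrices, such as the three used by Gao et al., is therefore worth a constant factor in every dimension. Moreover, diagonal pieces already attain the largest gain available to full matrices, up to the logarithm.

### 4.4 Initialisation at the origin

**Theorem 4.3.** *For all $N,d,T\ge1$,*
$$c\min\Big\{\sqrt T,\Big(1+\frac{\min\{N,d\}}T\Big)^{1/4}\Big\}\le\Gamma_0(N,d,T)\le C\min\Big\{\sqrt T,\Big(1+\frac dT\Big)^{1/4},\Big(1+\frac NT\Big)^{1/2}\Big\}.$$
*Both bounds remain true with $R_{\rm diag}$ in place of $R_{\rm lin}$. In particular, for $N\ge d$,*
$$\Gamma_0(N,d,T)\asymp\min\{\sqrt T,(1+d/T)^{1/4}\}.$$

The gain from the origin diverges exactly when both $T$ and $\min\{N,d\}/T$ diverge. Its maximum over $N$ and $T$ has order $d^{1/6}$, reached at $T\asymp d^{1/3}$. When $N=d=T$, the same family of mirror maps is worth a constant at the origin and nearly $\sqrt d$ away from it.

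The upper bounds are proved in Appendices B and C. The lower bounds come from the following examples, which are verified in Appendix D.

## 5 Examples

### 5.1 Prediction with experts

**Setup.** Let $m=2^\ell$ with $2\le m\le T$, and put $D=m(\ell+1)$. Use one spare coordinate and $D$ coordinates $x_{il}$, where $1\le i\le m$ and $0\le l\le\ell$. For $\gamma\in\mathbb R^{m/2}$, let $J\gamma$ vanish on the spare coordinate and equal $(\gamma,-\gamma)$ on every level $l$. Take $G=J[-1,1]^{m/2}$, and let $\Theta$ be the unit $\ell_1$ ball.

Put $\delta_0=1/m$ and $\delta_l=2^{l-1}/m$ for $l\ge1$. We choose $2D+3$ diagonal matrices that simulate the regulariser
$$f(x)=\frac1\eta\sum_{i,l}\Big(l\,x_{il}+\frac{x_{il}^2}{2\delta_l}\Big)\quad\text{on}\quad X=\Big\{0\le x_{il}\le\delta_l,\ \sum_{i,l}x_{il}=1\Big\}.\tag{3}$$

**Results.** Here $R\le3\sqrt{(\ell+1)T}$, while $R_{\rm lin}\ge\frac14\sqrt{mT/2}$. Thus $O(m\log m)$ diagonal matrices attain the rate $\sqrt{T\log m}$ of exponential weights. By Theorem 4.2, $\Omega(m/\log m)$ matrices are necessary.

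### 5.2 Sparse and dense gradients on the cube

**Setup.** Let $T\le m\le T^3$ and $\beta=(mT)^{-1/2}$. Start at $\theta_1=0\in\mathbb R^m$, and take
$$\Theta=[-1,1]^m,\qquad G=\operatorname{conv}\big(\{\pm e_i\}\cup[-\beta,\beta]^m\big),\qquad \phi(\theta)=\frac1{2\eta}\max_{j\le m}\Big(\frac{\|\theta\|_2^2}m+\theta_j^2\Big).$$

**Results.** Here $R\le2\sqrt3\,m^{1/4}T^{3/4}$, while $R_{\rm lin}\ge\frac12\sqrt{mT}$. Levy and Duchi (2019) asked whether diagonal methods are optimal on quadratically convex sets for arbitrary gradient norms. Since the cube is quadratically convex, the answer for unprojected updates is negative when $d\gg T\gg1$.

## 6 Conclusion

A maximum of $N$ quadratics can reduce regret by about $\sqrt N$ and no more. The reduction depends strongly on the initialisation and is invisible to the standard regret bound. Exploiting it requires a meta-objective that accounts for the length of a step.

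Two quantitative gaps remain. One is the logarithm in Theorem 4.2. The other is the exponent of $N/T$ at the origin when $T\ll N\ll d$, which we place between $1/4$ and $1/2$. The results concern exact mirror steps and worst-case online regret, and do not predict performance on a particular neural network.

## Appendix A: Preliminary results

### A.1 Proof of Proposition 4.1

Keep only the pieces that equal $\phi$ on a nonempty open set. Each discarded piece is active on a closed nowhere dense set, so the maximum of the retained pieces is still $\phi$. Each retained piece is $\lambda$-strongly convex, because its Hessian is constant.

The subgradient $w$ equals $\nabla q(\theta_1)$ for some convex combination $q$ of retained pieces active at $\theta_1$. This $q$ is $\lambda$-strongly convex and satisfies $q\le\phi$ and $q(\theta_1)=\phi(\theta_1)$. The comparison of divergences follows. ∎

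### A.2 The best preconditioner

For a sequence in $G$, put $W=\sum_tz_tz_t^\top-y_Ty_T^\top$.

**Lemma A.1.** *$R_{\rm lin}$ is the maximum of $\mathbb Eh(y_T)$ over finitely supported random sequences with $\mathbb EW\succeq0$. The same holds for $R_{\rm diag}$ with the condition $\mathbb EW_{ii}\ge0$ for all $i$.*

*Proof.* The regret of $P$ on a sequence is $h(y_T)+\frac12\operatorname{tr}(PW)$. The pairs $(h(y_T),W)$ have a compact convex hull, so the minimax theorem lets us take the infimum over $P$ first. The infimum of $\operatorname{tr}(P\,\mathbb EW)$ is $0$ under the stated condition and $-\infty$ otherwise. ∎

### A.3 Consequences of small regret

A single nonzero gradient shows that $R\ge\max_Gh>0$. Hence $R_{\rm diag}\le TR$, which settles the upper bounds for $T<8$. For the remaining upper bounds, assume $T\ge8$ and put
$$k=\lfloor T/8\rfloor,\qquad\varepsilon=R/k,\qquad\rho=4R/\sqrt k,\qquad K=\{v:\Phi(v)\le R\}.$$
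Let $h_K$ be the support function of $K$.

**Lemma A.2.** *Let $y\in kG$ and $z\in G$.*

1. *$B_\Psi(y+sz\|y)\le\varepsilon s^2$ for all integers $1\le s\le2k$.*
2. *$|\langle v,z\rangle|\le\rho$ for all $v\in K$.*
3. *$h(y)\le R+h_K(y)$.*

*Proof.* A step from $y'$ to $y'+z$ and the reverse step together contribute
$$c(y',z)=\langle z,\nabla\Psi(y'+z)-\nabla\Psi(y')\rangle\ge0$$
to (2). Given $y'\in3kG$, walk to $y'$ in $3k$ steps, alternate $z,-z$ a total of $k$ times, and retrace the walk. Fill unused rounds with zeros. This gives $k\,c(y',z)\le R$. By convexity,
$$B_\Psi(y+sz\|y)\le s\sum_{r=0}^{s-1}c(y+rz,z)\le\varepsilon s^2 .$$

For part 2, take $s=\lfloor\sqrt k\rfloor\ge\sqrt k/2$. Fenchel's inequality and part 1 give $\pm s\langle v,z\rangle\le\Phi(v)+\Psi(\pm sz)\le2R$.

For part 3, convexity gives $\sum_t\langle z_t,v_t\rangle\le\Psi(y_T)$ on every sequence. Hence $h\le\Psi+R$ on $kG$. For $\tau\in[0,1]$ and $v(\tau)=\nabla\Psi(\tau y)$, this reads
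$$\tau h(y)\le\tau\langle v(\tau),y\rangle-\Phi(v(\tau))+R .$$
If $\Phi(v(1))\le R$, take $\tau=1$. Otherwise, by continuity, take $\tau>0$ with $\Phi(v(\tau))=R$. ∎

Take an optimal random sequence from Lemma A.1 and put $S=(k/T)y_T\in kG$. Let $g\in G$ be a uniformly chosen term of an independent copy of the sequence. Since $T\le16k$,
$$\mathbb ESS^\top\preceq k\,\mathbb Egg^\top,\qquad R_{\rm lin}\le16\big(R+\mathbb Eh_K(S)\big).\tag{4}$$
The diagonal case of Lemma A.1 similarly gives independent $S\in kG$ and $g\in G$ with
$$\mathbb ES_i^2\le k\,\mathbb Eg_i^2\ \text{ for all }i,\qquad R_{\rm diag}\le16\big(R+\mathbb Eh_K(S)\big).\tag{5}$$
In both cases $h_K(S)\le k\rho=4R\sqrt k$. This proves the $\sqrt T$ upper bounds in both theorems.

## Appendix B: Proof of the upper bound in Theorem 4.2

Use (4), and put $\Sigma=\mathbb Egg^\top$. The vector $S$ lies in the range of $\Sigma$, so $S=\sqrt k\,\Sigma^{1/2}\xi$ for a random $\xi$ with $\mathbb E\xi\xi^\top\preceq I$. Lemma A.2 gives
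$$\|\Sigma^{1/2}v\|_2\le\rho\qquad(v\in K).\tag{6}$$
Thus $\mathbb Eh_K(S)\le\rho\sqrt{kd}=4R\sqrt d$. It remains to prove $\mathbb Eh_K(S)\le8R\sqrt N$.

**Rounding the sublevel set.** We have $K=\{v:s_j(v)\ge0\text{ for all }j\}$, where
$$s_j(v)=R-q_j(\theta_1+v)+\phi(\theta_1)+\langle w,v\rangle .$$
Each $s_j$ has Hessian $-A_j$, and $s_j(0)>0$. Let $\bar v$ maximise $\prod_js_j$ on the compact set $K$. Put $\bar s_j=s_j(\bar v)>0$ and $H=\sum_jA_j/\bar s_j$. Optimality gives $\sum_j\nabla s_j(\bar v)/\bar s_j=0$. Therefore, for $v\in K$,
$$0\le\sum_j\frac{s_j(v)}{\bar s_j}=N-\tfrac12\|v-\bar v\|_H^2 .\tag{7}$$

Let $V$ be the subspace orthogonal to all the $\nabla s_j(\bar v)$. These vectors are linearly dependent, so $V$ has codimension at most $N-1$. If $x\in V$ and $\|x\|_H^2\le2$, then
$$s_j(\bar v\pm x)=\bar s_j-\tfrac12x^\top A_jx\ge0 .$$
Both points $\bar v\pm x$ then lie in $K$, so $|\langle x,z\rangle|\le\rho$ for all $z\in G$.

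Let $\Pi$ be the $H$-orthogonal projection onto $V$, and put $Y=\Pi H^{-1/2}$. The last inequality gives $\|Y^\top z\|_2\le\rho/\sqrt2$ on $G$. Consequently
$$\|\Sigma^{1/2}Y\|_F^2=\mathbb E\|Y^\top g\|_2^2\le\rho^2/2 .\tag{8}$$

**Splitting off $N$ directions.** The subspace $F=\operatorname{span}(\bar v)+\ker\Pi$ has dimension at most $N$. For $v\in K$, put $e=H^{1/2}(v-\bar v)$. Then $v-Ye\in F$, and $\|e\|_2\le\sqrt{2N}$ by (7).

Let $Q$ be the Euclidean projection onto $\Sigma^{1/2}F$. Then
$$\Sigma^{1/2}v=Q\Sigma^{1/2}v+(I-Q)\Sigma^{1/2}Ye .$$
Apply (6) to the first term and (8) to the second:
$$\frac{\mathbb Eh_K(S)}{\sqrt k}\le\rho\,\mathbb E\|Q\xi\|_2+\sqrt{2N}\,\mathbb E\|Y^\top\Sigma^{1/2}(I-Q)\xi\|_2\le2\rho\sqrt N .$$
This is the required bound. Now (4) gives $R_{\rm lin}\le16(1+8\sqrt n)R\le144\sqrt n\,R$. Diagonality was not used. ∎

## Appendix C: Proof of the upper bound in Theorem 4.3

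At the origin, $w=0$, $\Phi=\frac12\|\cdot\|^2$ and $\Psi=\frac12\|\cdot\|_*^2$, where $\|x\|^2=\max_jx^\top A_jx$. Both norms depend monotonically on the absolute values of the coordinates.

For a probability vector $p$, let $a(p)$ be the diagonal of $\sum_jp_jA_j$. The minimax theorem gives
$$\|y\|_*^2=\min_p\mathcal L(y,p),\qquad\mathcal L(y,p)=\sum_i\frac{y_i^2}{a_i(p)} .\tag{9}$$

Use $S$ and $g$ from (5), and put $E=\mathbb E\|S\|_*^2$. Since $h_K=\sqrt{2R}\,\|\cdot\|_*$, we have $R_{\rm diag}\le16(R+\sqrt{2RE})$. It therefore suffices to prove
$$E\le\big(6+28\sqrt{d/k}\big)R\qquad\text{and}\qquad E\le96\lceil8N/k\rceil R .\tag{10}$$

Let $\epsilon_t$ be independent uniform signs. Summing Lemma A.2(1) with $s=1$ gives, for any $z_1,\dots,z_k\in G$,
$$\mathbb E\Big\|\sum_{t\le k}\epsilon_tz_t\Big\|_*^2\le2k\varepsilon=2R .\tag{11}$$
We will also use the following consequence of Hölder's inequality, for a nonzero scalar random variable $U$:
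$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}.\tag{12}$$

### C.1 Dependence on the dimension

Put $x=\nabla\Psi(S)$. Then $\|x\|=\|S\|_*$ and $\sum_i|x_iS_i|=\|S\|_*^2$. Changing the signs of $x$ preserves $\Phi(x)$. Hence
$$\Psi(y)\ge\sum_i|x_i||y_i|-\Phi(x)$$
for every $y$, with equality at $y=S$.

Apply this at $y=S\pm sz$ and use $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Lemma A.2(1) then yields
$$\sum_i|x_i|\big(s|z_i|-|S_i|\big)_+\le\varepsilon s^2\qquad(z\in G,\ s=1,\dots,2k).\tag{13}$$

Put $\sigma_i^2=\mathbb Eg_i^2$, and omit coordinates with $\sigma_i=0$, on which $S$ vanishes. The weights $\pi_i=g_i^2/\sigma_i^2$ have mean one and are independent of $S$. Thus
$$E=\mathbb E\sum_i|x_iS_i|\pi_i .$$
Set $L=\sqrt{dk}$. We cover the terms by three cases, with contributions $E_1,E_2,E_3$.

**Terms with $|S_i|\le|g_i|$.** By (13) with $z=g$ and $s=2$, the sum of $|x_ig_i|$ over these coordinates is at most $4\varepsilon$. By independence and (5),
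$$E_1\le4\varepsilon\,\mathbb E\max_i\frac{|S_ig_i|}{\sigma_i^2}\le4\varepsilon\Big(\sum_i\frac{\mathbb ES_i^2\,\mathbb Eg_i^2}{\sigma_i^4}\Big)^{1/2}\le4\varepsilon L .$$

**Terms with $|S_i|>|g_i|$ and $\pi_i>L$.** Fix such an $i$. Let $z$ be whichever of $g$ and $S/k$ has the larger $|z_i|$. Then $|z_i|\le|S_i|\le k|z_i|$. The integer $s=\lceil2|S_i|/|z_i|\rceil$ is at most $2k$ and at most $3|S_i|/|g_i|$.

The $i$th term of (13) now gives $|x_iS_i|\le9\varepsilon S_i^2/g_i^2$. By independence and Markov's inequality,
$$E_2\le9\varepsilon\sum_i\frac{\mathbb ES_i^2}{\sigma_i^2}\Pr(\pi_i>L)\le\frac{9\varepsilon kd}{L}=9\varepsilon L .$$

**Terms with $\pi_i\le L$.** Put $\mu_i=\mathbb E[\pi_i\mathbf 1_{\pi_i\le L}]\le1$ and $\bar x_i=(\mathbb Ex_i^2)^{1/2}$. Cauchy–Schwarz and diagonality give, respectively,
$$E_3\le\sqrt k\sum_i\bar x_i\sigma_i\mu_i,\qquad\|\bar x\|^2=\max_j\mathbb E\,x^\top A_jx\le E .$$

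Let $Z=\sum_{t\le k}\epsilon_tg^{(t)}$, where the $g^{(t)}$ are independent copies of $g$. Let $Z_i'$ retain only the summands of $Z_i$ whose square is at most $L\sigma_i^2$. Averaging over the omitted signs shows that $\mathbb E|Z_i|\ge\mathbb E|Z_i'|$. Also
$$\mathbb E(Z_i')^2=k\sigma_i^2\mu_i,\qquad\mathbb E(Z_i')^4\le k\sigma_i^4\mu_i(3k+L).$$
By (12), $\mathbb E|Z_i|\ge k\sigma_i\mu_i/\sqrt{3k+L}$. Using (11),
$$E_3\le\sqrt{\frac{3k+L}k}\;\|\bar x\|\,\mathbb E\|Z\|_*\le\sqrt{2E\varepsilon(3k+L)}\le\frac E2+\varepsilon(3k+L).$$

Adding the three bounds gives $E\le\varepsilon(6k+28L)$, the first part of (10).

### C.2 Dependence on the number of matrices

Put $\kappa=\min_p\max_{z\in G}\mathcal L(z,p)>0$. By (5) and (9), $E\le k\kappa$.

On the relative interior of the simplex, let $U_0(p)=-\kappa\sum_j\log(Np_j)$. Its minimum is $0$. Given $U_t$, let $p^t$ be its minimiser. By the definition of $\kappa$, and shrinking if necessary, choose $z_{t+1}\in G$ with $\mathcal L(z_{t+1},p^t)=\kappa$. Set $U_{t+1}=U_t+\mathcal L(z_{t+1},\cdot)$.

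Since $U_t-U_0$ is convex, first-order optimality gives
$$U_t(p)-U_t(p^t)\ge\kappa\sum_j(r_j-1-\log r_j),\qquad r_j=p_j/p_j^t .$$
If some $r_j>2$, the right side is at least $\kappa/4$. Otherwise $a(p)\le2a(p^t)$, so $\mathcal L(z_{t+1},p)\ge\kappa/2$. In either case, $\min U_{t+1}\ge\min U_t+\kappa/4$.

Run this for $M=bk$ steps, where $b=\lceil8N/k\rceil$, and put $\zeta_i=(\sum_{t\le M}z_{t,i}^2)^{1/2}$. Evaluate $U_M$ at the average of the uniform vector and a minimiser in (9) for $\zeta$. This gives
$$M\kappa/4\le2\|\zeta\|_*^2+\kappa N\log2 .$$
As $N\le M/8$, we obtain $\|\zeta\|_*^2\ge M\kappa/16$.

Now let $Z=\sum_{t\le M}\epsilon_tz_t$. By (12), $\zeta_i\le\sqrt3\,\mathbb E|Z_i|$. Split $Z$ into $b$ blocks of length $k$ and apply (11):
$$\|\zeta\|_*\le\sqrt3\,\mathbb E\|Z\|_*\le b\sqrt{6R}.$$
Hence $k\kappa\le96bR$, the second part of (10). ∎

## Appendix D: Proofs of the lower bounds

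Any example can be padded with coordinates that have zero gradient and entry $1$ in every $A_j$. It therefore suffices to work in dimension at most $d$.

### D.1 Simulating constraints

**Lemma D.1.** *Let $f(x)=\frac12\sum_i\alpha_ix_i^2+\langle u,x\rangle$ on $\mathbb R^D$, with all $\alpha_i>0$. Let $X$ be a nonempty polytope defined by $N-1$ inequalities. Let $x(y)$ maximise $\langle y,x\rangle-f(x)$ on $X$. There is a sequence of optimisers on $\mathbb R^{1+D}$, each with $N$ diagonal matrices, for which*
$$\nabla\Psi(0,y)\to(0,\,x(y)-x(0))$$
*uniformly on bounded sets.*

*Proof.* Write the inequalities as $\langle b_j,x\rangle\le c_j$, and add $b_N=0$, $c_N=0$. Replace the constraint by the penalty $\Lambda\max_j(\langle b_j,x\rangle-c_j)$. As $\Lambda\to\infty$, the penalised solutions stay bounded, and every limit point is feasible and optimal. They therefore converge to $x(y)$. It remains to approximate the penalised problem for a fixed $\Lambda$, which we absorb into $b_j$ and $c_j$.

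For large $L$, set
$$\bar\theta=(L^2,L,\dots,L),\qquad A_j=\operatorname{diag}\Big(1-\frac{2c_j+L\sum_ib_{ji}}{L^4},\ \alpha+\frac{b_j}L\Big).$$
These matrices converge to $A_N=\operatorname{diag}(1,\alpha)$, so they are eventually positive definite. Expanding the squares gives, locally uniformly,
$$(q_j-q_N)\big(\bar\theta+(x_0,x)\big)=\langle b_j,x\rangle-c_j+O(1/L).$$

Take $w=A_N\bar\theta-(0,u)$, and let $\theta_1$ minimise $\phi-\langle w,\cdot\rangle$. In coordinates centred at $\bar\theta$, and up to an additive constant, this convex function converges locally uniformly to
$$\tfrac12x_0^2+f(x)+\max_j(\langle b_j,x\rangle-c_j).$$
The limit is strongly convex, so the minimisers converge after subtracting any fixed $\langle y,x\rangle$. All the solution maps above have a common Lipschitz constant in $y$. Both limits are therefore uniform on bounded sets. ∎

### D.2 The experts example and Theorem 4.2

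In (3), put $p_i=\sum_lx_{il}$. Since $\sum_l\delta_l=1$, the vector $p$ ranges over the probability simplex. The marginal cost of $x_{il}$ in $\eta f$ rises from $l$ to $l+1$, so the cheapest representation of $p_i$ fills the levels in order.

Call the resulting cost $\omega(p_i)$. Then $\omega(0)=0$, and $\omega'$ is continuous and piecewise linear with values in $[0,\ell+1]$. Level $0$ covers $[0,1/m]$, and level $l\ge1$ covers $[\delta_l,2\delta_l]$. Away from the breakpoints, $\omega''(p_i)=1/\delta_l\ge1/(p_i+1/m)$. By Cauchy–Schwarz,
$$\sum_i\frac{\Delta_i^2}{p_i+1/m}\ge\tfrac12\|\Delta\|_1^2 .$$
Thus $\Omega(p)=\sum_i\omega(p_i)$ is $\frac12$-strongly convex for $\|\cdot\|_1$ on the simplex, and $0\le\Omega\le\ell+1$.

For $z_t=J\gamma_t$, the map $x(y)$ runs the algorithm of Theorem 3.1 on expert gains $(\gamma_t,-\gamma_t)$. The point $x(0)$ has uniform $p$ and is orthogonal to $G$. Also $h(y_T)$ is the total gain of the best expert. The regret (2) of the limiting algorithm is therefore at most $(\ell+1)/\eta+\eta T$. Tuning $\eta$ and applying Lemma D.1 gives an optimiser with $R\le3\sqrt{(\ell+1)T}$.

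For the preconditioner, put $r=m/2$ and $s=\lfloor\sqrt{rT}\rfloor$, so $r\le s\le T$. Choose between the following sequences with equal probability, padding with zeros.

- Alternate $J\xi,-J\xi$ a total of $\lfloor T/2\rfloor$ times, for a uniform sign vector $\xi$. Here $\mathbb EW\succeq(T-1)JJ^\top$.
- Repeat $Je_i$ for $s$ rounds, for a uniform index $i$. Here $\mathbb EW=-\frac{s(s-1)}rJJ^\top$ and $h(y_T)=s$.

Since $s(s-1)\le r(T-1)$, Lemma A.1 gives $R_{\rm lin}\ge s/2\ge\sqrt{rT}/4$.

For $n\ge11$, take the largest $m=2^\ell$ with $2m(\ell+1)+3\le n$. Then $m\asymp n/\log n$, and
$$\frac{R_{\rm lin}}R\ge\frac1{12}\sqrt{\frac{m}{2(\ell+1)}}\ge\frac{c\sqrt n}{\log(2n)} .$$
For smaller $n$, use $\Gamma\ge1$. ∎

### D.3 The cube example and Theorem 4.3

Put $B=\sqrt{mT}$. By (9), $\Psi=\frac\eta2F$, where
$$F(y)=\min_p\sum_i\frac{y_i^2}{1/m+p_i}\le\|y\|_1^2 .$$
For $y\in TG$ we have $\|y\|_1\le B$, so $F(y)\le B^2$. For any probability vector $p'$,
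$$\frac{F(y+z)+F(y-z)}2\le\sum_i\frac{y_i^2+z_i^2}{1/m+p_i'} .\tag{14}$$

Let $p$ be optimal for $y$. If $z\in[-\beta,\beta]^m$, take $p'=p$. The right side of (14) is at most $F(y)+m/T\le F(y)+B$, because $m\le T^3$. If $z=\pm e_i$, take $p'=(Bp+e_i)/(B+1)$. The right side is then at most
$$(1+1/B)F(y)+B+1\le F(y)+3B .$$

The left side of (14) is convex in $z$. Hence, for every $z\in G$,
$$B_\Psi(y+z\|y)\le\Psi(y+z)+\Psi(y-z)-2\Psi(y)\le3\eta B .$$
The regret on a sequence equals $h(y_T)-\Psi(y_T)+\sum_tB_\Psi(y_t\|y_{t-1})$. Fenchel's inequality gives $h-\Psi\le\max_\Theta\phi=1/\eta$. Tuning $\eta$ yields $R\le2\sqrt{3BT}$.

For the preconditioner, again mix two sequences with equal probability.

- Alternate $e_i,-e_i$ a total of $\lfloor T/2\rfloor$ times, for a uniform index $i$. Here $\mathbb EW\succeq(T-1)I/m$.
- Repeat $\beta\xi$ for $T$ rounds, for a uniform sign vector $\xi$. Here $\mathbb EW=-(T-1)I/m$ and $h(y_T)=B$.

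Lemma A.1 gives $R_{\rm lin}\ge B/2$. Therefore
$$\frac{R_{\rm lin}}R\ge\frac1{4\sqrt3}\Big(\frac mT\Big)^{1/4}.$$
Take $m=\min\{N,d,T^3\}$ when this is at least $T$, and use $\Gamma_0\ge1$ otherwise. ∎
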